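# Placing Railway Stations on Winding Tracks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study where to open $k$ stations on a fixed number of polygonal tracks so as to serve the largest demand within a common Euclidean radius. The tracks may cross and may have any length and any number of bends. We restrict only their *spread*, the angle spanned by the directions in which a track runs. If stations can be built anywhere on the tracks at equal cost, we solve the problem exactly in polynomial time for one track of fixed spread below $180^\circ$, and for any fixed number of tracks of fixed spread below $\arccos(-1/3)\approx109.47^\circ$. For prescribed sites with individual costs, we do the same for one track of spread at most $90^\circ$, and for any fixed number of tracks of fixed spread below $90^\circ$. None of these four angles can be raised unless P = NP.

**Keywords:** Station location, unit disk cover, dynamic programming, complexity thresholds.

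## 1 Models and Problems

A railway gains customers when it opens a station near their homes. Kranakis, Penna, Schlude, Taylor and Widmayer [10] showed how to choose such stations optimally on one straight track and, under further assumptions, on two parallel ones. Actual lines follow valleys and coasts, and one village may be near several stretches of track. We ask how much the tracks may wind before exact optimization becomes hard. The setting is the following.

**Input:** A set $P$ of $n$ settlements in the Euclidean plane with nonnegative demands, a radius $R$, an integer $k\le n$, and a network of *tracks*, each a directed polygonal line. All data are rational.

**Solution:** A set $S$ of at most $k$ stations on the network.

A station *covers* the points within distance $R$ of it. The *gain* of $S$ is the total demand of the covered settlements. As in [10], settlements served by existing stations are removed beforehand.

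**Two optimization problems.** We distinguish two ways of choosing stations.

- **Max Gain:** stations may be placed anywhere on the network, and the gain is to be maximized.
- **Sited Max Gain:** stations must be taken from a given finite set of *sites* on the network. Site $s$ costs $c(s)\ge0$, and the gain minus the total cost is to be maximized.

Trying all values of $k$ also solves **Min Station**, which asks for the fewest stations that cover every settlement.

**Spread.** The *headings* of a track are the directions of its segments. Its *spread* is the smallest angle of a sector containing all its headings. Thus a straight track has spread $0$ and a staircase has spread $\pi/2$. If the spread is below $\pi$, every chord, directed along the track, also lies in the sector. Different tracks may have different sectors. A bound on the spread limits neither the number of bends nor the total turning.

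**Hubs.** To model city centers we also allow *hubs*. A hub is a region of diameter at most $R$ containing arbitrarily many further segments or sites.

### 1.1 Previous Work

Station location on general networks is NP-hard [8]. On one straight track it is an interval stabbing problem and can be solved efficiently [9, 10, 3]. More generally, it is tractable when the covering matrix has the consecutive ones property (see [14]). The main result of [10] is an $O(n^6)$ algorithm for Max Gain on two parallel tracks with all settlements between them. Mammana, Mecke and Wagner [12] treat two lines crossing at a sufficiently large angle. Bhattacharya et al. [2] decide whether $k$ centers on two parallel or perpendicular lines can cover all points. Tkachenko and Wang [15] solve weighted covering when sites and settlements are the same set of points in convex position.

For arbitrary sites, there is an approximation scheme for maximum coverage [5] and an exact algorithm with exponent $O(\sqrt k)$, due to Marx and Pilipczuk [13]. Like the latter, we enumerate possible separators of the unknown solution. Covering is NP-hard even inside an arbitrarily thin strip [7], and our reduction borrows the idea of flattening a planar instance into such a strip.

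The work closest to our method is the approximation scheme of Li and Jin [11] for weighted unit disk cover. They group disks by small cells, pair the opposite arcs of a disk, pair groups of arcs that face each other, and sweep the resulting alternating paths. We use the same two pairings. They buy additional disks to make the structure manageable, whereas we must decompose an optimal solution as it stands, in a region of unbounded size. Our averaging step is a geometric counterpart of the fact that graphs of linear growth have bounded treewidth [4].

### 1.2 Our Results

Let $\alpha^*=\arccos(-1/3)=\pi/2+\arcsin(1/3)$.

**Theorem 1** *Fix $t\ge1$ and $\alpha$. On tracks of spread at most $\alpha$, the following problems can be solved exactly in polynomial time:*

- *(a) Max Gain on one track, if $\alpha<\pi$;*
- *(b) Max Gain on $t$ tracks, if $\alpha<\alpha^*$;*
- *(c) Sited Max Gain on one track, if $\alpha\le\pi/2$;*
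- *(d) Sited Max Gain on $t$ tracks, if $\alpha<\pi/2$.*

*In each case the network may also contain $t$ hubs.*

**Theorem 2** *With unit demands, no costs and no hubs, the following problems are NP-hard:*

- *(a) Max Gain on one track of spread $\pi$;*
- *(b) Max Gain on two tracks of spread at most $\alpha$, for every fixed $\alpha>\alpha^*$;*
- *(c) Sited Max Gain on one track of spread at most $\alpha$, for every fixed $\alpha>\pi/2$.*

Compared with [10], the tracks need not be two, parallel or straight, and the settlements may lie anywhere. Our exponent depends only on $t$ and $\alpha$. It is large, however, so we do not improve the running time in the special case of [10].

Sect. 2 gives the algorithm. Sects. 3 and 4 show that some optimal solution has the structure the algorithm needs. Theorem 2 is proved in Sect. 5.

## 2 Dynamic Programming

Max Gain can be treated as Sited Max Gain with zero costs. Indeed, the disk around a settlement meets each segment in an interval, and a useful station can slide to the nearest interval endpoint without losing a settlement. We take these polynomially many endpoints as sites. Their coordinates have algebraic degree at most two, so coverage can be tested exactly.

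Let $\mathcal F_q$ consist of the subsets of $P$ cut out by Boolean combinations of at most $q$ half-planes. There are $O(n^2)$ half-plane subsets, and $q$ of them have $O(q^2)$ nonempty atoms. Hence $\mathcal F_q$ can be listed in polynomial time for fixed $q$.

**Definition 3** *A $q$-decomposition of a solution $S$ is a rooted binary tree whose leaves $\ell$ carry sets $P_\ell$ partitioning $P$ and sets $T_\ell\subseteq S$ of size at most $q$, such that:*

1. *every settlement of $P_\ell$ covered by $S$ is covered by $T_\ell$;*
2. *for every node $a$, the union $P_a$ of the sets $P_\ell$ below $a$ belongs to $\mathcal F_q$;*
3. *for every node $a$, the set $\partial a$ of stations occurring both in a leaf below $a$ and in a leaf not below $a$ has size at most $q$.*

**Lemma 4** *For every fixed $q$ there is a polynomial-time algorithm that finds an optimal solution whenever some optimal set of sites has a $q$-decomposition.*

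**Proof.** For $A\in\mathcal F_q$, a set $T$ of at most $2q$ sites and $0\le j\le k$, let $\mathsf{opt}(A,T;j)$ be the largest of the following values:

- the demand in $A$ covered by $T$;
- $\mathsf{opt}(A,T\cup\{s\};j-1)-c(s)$, where $s\notin T$, $|T|<2q$ and $j\ge1$ (*buy*);
- $\mathsf{opt}(A,T\setminus\{s\};j)$, where $s\in T$ (*drop*);
- $\mathsf{opt}(A_1,T;j_1)+\mathsf{opt}(A_2,T;j-j_1)$, where $0\le j_1\le j$ and the nonempty sets $A_1,A_2\in\mathcal F_q$ partition $A$ (*split*).

The table is filled in lexicographic order of $(|A|,j,|T|)$. By induction, each entry comes with a set $X$ of at most $j$ sites such that the demand in $A$ covered by $T\cup X$, minus $c(X)$, is at least that entry. So $\mathsf{opt}(P,\emptyset;k)$ yields a feasible solution of at least that value.

Conversely, take a $q$-decomposition of an optimal $S$. Delete leaves with $P_\ell=\emptyset$ and suppress nodes with one child. Let $I_a$ be the set of stations that occur below $a$ and nowhere else. We claim that, for $|I_a|\le j\le k$, the entry $\mathsf{opt}(P_a,\partial a;j)$ is at least the demand in $P_a$ covered by $S$, minus $c(I_a)$.

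At a leaf, buy $I_a$. If $a$ has children $b,b'$, then $I_a$ is the disjoint union of $I_b$, $I_{b'}$ and $(\partial b\cup\partial b')\setminus\partial a$. Buy the last set, split into $P_b$ and $P_{b'}$, and drop stations until $\partial b$ and $\partial b'$ remain. This proves the claim by induction, and the claim at the root proves the lemma. □

## 3 The Structure of a Solution

We now fix an instance of one of the cases of Theorem 1, and an optimal set $S$ of sites with as few stations as possible. In case (c) we choose coordinates so that all headings lie in the first quadrant. The constructions below serve only the analysis.

Increase $R$ slightly. By compactness, this creates no new incidence between a site and a settlement, and no new set of settlements coverable from one point of the network. We can thus assume that no three circles of radius $R$ around stations of $S$ share a point, and that none contains a settlement on its circumference. Then rescale so that $R=1$.

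Put $L=(t+1)(2t+1)$. Let $\varepsilon>0$ be sufficiently small in terms of $\alpha$, and let $\delta>0$ be sufficiently small in terms of $\varepsilon$ and $L$. A quantity is *bounded* if it is at most a constant depending only on $t$ and $\alpha$. Constants hidden in $O(\cdot)$ are absolute.

### 3.1 Clusters

For a nonempty set $X\subseteq S$ of diameter at most $\delta$, let $W_X$ be the union of its unit disks and $\beta_X$ the boundary of $W_X$. Fix a station $o_X\in X$ and put $v(x)=x-o_X$ for $x\in\beta_X$. A station $s\in X$ *owns* the points of $\beta_X$ on its circle. Its *arcs* are the maximal circular arcs that it owns. For a unit vector $\nu$, we call $s$ a *$\nu$-peak* of $X$ if $s+\nu\in\beta_X$.

**Fact 5**

1. *$\beta_X$ is a Jordan curve met once by each ray from $o_X$. If a ray contains $p\in W_X$ and $x\in\beta_X$, every owner of $x$ covers $p$.*
2. *Arcs of distinct stations $s,s'$ never occur in the cyclic order $s,s',s,s'$.*
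3. *The integral over all directions $\nu$ of the number of $\nu$-peaks is $O(1)$.*
4. *A portion of $\beta_X$ seen from $o_X$ under an angle at most $\pi/4$ meets at most one arc of each station.*

**Proof.** The point $o_X$ is interior to every disk, which gives 1.

The segment from $s$ to an inner point of one of its arcs lies in $W_X$ and in the open Voronoi cell of $s$ with respect to $X$. Such segments are disjoint for distinct stations, and $W_X$ is a topological disk. This gives 2. The same segments sweep an area equal to half the length of $\beta_X$. That length is therefore $O(1)$, and it equals the integral in 3.

For 4, let the middle direction of the portion point upward. The portion is then part of the upper envelope of the upper semicircles. The difference of two semicircle functions is strictly monotone or a nonzero constant. So each station attains the envelope on an interval, and these intervals are ordered like the abscissas of the stations. □

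Take a square grid of side $\delta/10$ and choose a point $z_i$ in each square $i$. The Voronoi regions of these points are the *cells*. They have diameter at most $\delta$, even after one point is deleted. Let $X_i$ be the set of stations in cell $i$. The nonempty sets $X_i$ are the *clusters*. For $i\ne j$, let $X_j^i$ be the set of stations in the cell of $z_j$ after $z_i$ is deleted.

**Lemma 6** *The points $z_i$ can be chosen so that no station lies on a bisector of two of them, and so that the following holds for a bounded $M$. If squares $i,j,l$ are pairwise within distance $3$ and $i\notin\{j,l\}$, then $X_j^i$ has at most $M$ peaks for each of the two directions of $\pm(z_i-z_l)$.*

**Proof.** Choose the points independently and uniformly. The condition on bisectors holds almost surely.

Fix $i,j,l$ and condition on all points except $z_i$. This determines $X_j^i$. By Fact 5(3), the directions with more than $M$ peaks have measure $O(1/M)$. Hence the triple fails with probability $O(1/(M\delta^2))$.

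Only finitely many triples can fail, since square $j$ must be near a station. Each failure event is determined by points within distance $O(1)$ of square $j$. It is therefore mutually independent of all but a bounded number $\Delta$ of the others. The Lovász Local Lemma [6] states that such events can all be avoided with positive probability if each has probability at most $1/(4\Delta)$. This holds for a large enough bounded $M$. □

### 3.2 Clusters Facing Each Other

Many clusters may reach the same cell. The next lemma cuts the cell so that at most two matter in any one place, and these two come from opposite directions.

**Lemma 7** *Each cell can be cut into a bounded number of open convex polygons, called pieces, each of one of the following kinds.*

- ***Void:*** *no point of the piece is covered by $S$.*
- ***Single:*** *the piece is assigned to a cluster $X$ such that $W_X$ meets the cell and contains all covered points of the piece.*
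- ***Double:*** *the piece has an axis direction and contains two rails, which are open subarcs of the boundaries of two clusters. Each line parallel to the axis that meets the piece meets each rail once, say at $x$ and $y$. Every covered point of the piece on this line is covered by an owner of $x$ or of $y$. The map $x\mapsto y$ is a homeomorphism, and $v(y)=-v(x)+O(\delta)$. If $v(x)$ is within $1/20$ of a coordinate direction, the axis is parallel to that direction.*

**Proof.** Let $Q$ be the cell of $z=z_i$. If some station is within $1-\delta$ of $z$, it covers $Q$, and we use one single piece.

Otherwise $Q$ contains no station. Call a cluster $X$ *active* if $W_X$ meets $Q$. The number of active clusters is bounded. Let $u_X$ be the unit vector from $o_X$ toward $z$. Since $1-\delta<|z-o_X|\le1+2\delta$, we have
$$|p-s-u_X|\le4\delta\qquad(p\in Q,\ s\in X).\tag{1}$$

*Step 1: separating boundaries that cross at an angle.* Let $x,x'\in\beta_X\cap Q$ have owners $s,s'$ and midpoint $p$. From $|x'-s|\ge|x-s|$ and $|x-s'|\ge|x'-s'|$ we get
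$$\langle x'-x,p-s\rangle\ge0\ge\langle x'-x,p-s'\rangle.$$
So $x'-x$ is perpendicular to a convex combination of $p-s$ and $p-s'$. By (1), all chords of $\beta_X\cap Q$ are within angle $5\delta$ of $u_X^\perp$. Thus this set is the graph of a Lipschitz function on a subset of $u_X^\perp$. Extend it to a graph over the whole line with the same Lipschitz constant.

Call active clusters $X,Y$ *transversal* if the lines spanned by $u_X$ and $u_Y$ form an angle of at least $12\delta$. Their ranges of chord directions are then disjoint, so their extended graphs meet at some point $o$. The two ranges are separated by two gaps of width at least $2\delta$.

By Fact 5(3) and averaging, each gap contains a direction for whose two normals every active cluster has a bounded number of peaks. Draw the two lines through $o$ in these directions. Each of the four open quadrants meets only one of the two graphs.

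Do this for all transversal pairs, and let $F$ be one of the resulting open faces in $Q$. If $F\subseteq W_X$ for some $X$, it is a single piece. If no $W_X$ meets $F$, it is void. In the remaining case, every cluster whose union meets $F$ also has its boundary meeting $F$. No two of these clusters are transversal.

*Step 2: counting crossings.* Fix one such cluster $X_0$. As axis take a coordinate direction within $1/10$ of $u_{X_0}$ if there is one, and $u_{X_0}$ otherwise. For the rest of this proof the axis points upward.

Every cluster whose union meets $F$ has $u_X$ within $12\delta$ of $u_{X_0}$ or of $-u_{X_0}$. Call it *lower* or *upper*, respectively. For a lower cluster, let $f_X$ be the maximum of its upper semicircle functions over the horizontal projection of $F$. By (1) these functions are defined there, the graph of $f_X$ lies on $\beta_X$, and $W_X\cap F$ is the part of $F$ on or below the graph. Upper clusters are treated symmetrically.

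Let $\nu$ be a unit vector with nonnegative vertical component, and put $g_X(\xi)=\langle(\xi,f_X(\xi)),\nu\rangle$. A local maximum of $g_X$ is also one for a semicircle attaining $f_X$ there. It therefore occurs at the point $s+\nu$ for a $\nu$-peak $s$. We use this twice.

First, *the graph of $f_X$ meets each line bounding $F$ a bounded number of times.* Take $\nu$ normal to the line. Among any three intersections, $g_X$ has a local maximum strictly between the outer two. For the lines of Step 1, the number of peaks is bounded by their choice. For the sides of $Q$ it is bounded by Lemma 6, because $Q$ has no stations and so $X_j^i=X_j$.

Second, *the graphs of two lower clusters $X=X_l$ and $Y=X_j$ meet a bounded number of times.* Let $\nu$ be the direction of $z_j-z_l$. Exchanging the clusters if necessary, assume its vertical component is nonnegative. Then
$$\langle s'-s,\nu\rangle>0\qquad(s\in X,\ s'\in Y).\tag{2}$$
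By general position, the graphs meet in finitely many points, each a proper crossing of two circles. Consider consecutive crossings between which $f_Y>f_X$.

At the left crossing, the circle of the owner $s'\in Y$ has larger slope than that of the owner $s\in X$, so $s'$ is to the right of $s$. The chord $ss'$ is perpendicular to the sum of the two outer normals, so its slope lies between the two circle slopes. Now (2) gives $g_Y'>0$ at this crossing. At the right crossing both the order of the owners and the order of the slopes are reversed, and (2) gives $g_Y'<0$. Hence a $\nu$-peak $s'$ of $Y$ appears in between.

By (2), $|s'+\nu-s|>1$ for all $s\in X$. Since $X_j^l\subseteq X\cup Y$, the station $s'$ is also a $\nu$-peak of $X_j^l$. Lemma 6 therefore allows at most $2M+2$ crossings.

*Step 3: the pieces.* Cut $F$ by vertical lines through all crossings of Step 2, for both lower and upper clusters. Over the projection of a resulting piece, each graph lies entirely inside or entirely outside the piece. If it lies outside, the cluster covers either all of the piece, making it single, or none of it.

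If no cluster covers the whole piece, consider the graphs inside it. Those of lower clusters do not cross, so only the highest matters. Likewise, only the lowest graph of an upper cluster matters. The piece is void, single or double according as zero, one or two graphs remain. In the last case they are the rails, and the estimate on $v$ follows from (1). □

We write $\tau$ for the map exchanging corresponding points of the two rails of each double piece. Rails on the same curve $\beta_X$ are disjoint, because the pieces are.

### 3.3 Opposite Sides of a Cluster

A station may own arcs on two sides of its cluster, but it must be paid for only once. We therefore match up these arcs.

**Lemma 8** *In each cluster $X$ we can mark a bounded number of stations and choose a bounded number of bands. A band consists of a set $B\subseteq X$ of at least $L$ stations and two sides exchanged by a homeomorphism $\varphi$. Each side is an open subarc of $\beta_X$ that ends at vertices of $\beta_X$ and is seen from $o_X$ under an angle at most $\delta$. All sides are pairwise disjoint. Moreover:*

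1. *An unmarked station has at most one arc, or exactly two arcs whose midpoints are exchanged by $\varphi$.*
2. *If $x,y$ lie on opposite sides of a band, then $v(y)=-v(x)+O(\delta)$, and every line through two stations of $B$ is within angle $O(\delta)$ of $v(x)^\perp$.*
3. *For such $x$, every point covered by $B$ but not by $S\setminus B$ is within $O(\delta)$ of $o_X+v(x)$ or $o_X-v(x)$.*

**Proof.** Cut $\beta_X$ by rays from $o_X$ into $O(1/\delta)$ *windows* of angle at most $\delta$, and mark the owners of the cut points. Every arc of any other station lies inside a window. By Fact 5(4), a station has at most one arc per window.

For two windows $I,I'$, consider the stations that own no cut point and have arcs in both. If there are fewer than $L+2$, mark them all. Otherwise list them as $s_0,\dots,s_{r+1}$ along $I$. By Fact 5(2), they occur in reverse order along $I'$. Mark $s_0$ and $s_{r+1}$, and put $B=\{s_1,\dots,s_r\}$. The sides are the parts of $I$ and $I'$ strictly between the arcs of $s_0$ and $s_{r+1}$. Choose $\varphi$ to match the midpoints of the two arcs of each station of $B$.

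A station with an arc in these sides has all its arcs there. Otherwise it would alternate with $s_0$ or $s_{r+1}$, contrary to Fact 5(2). This proves 1.

It also shows that the bands of $I,I'$ and $I,I''$ are disjoint. If their sides in $I$ overlapped, these sides would be equal, or one would contain a delimiting arc of the other. Either way, a station with an arc in one band would have an arc in a third window.

For 2, take distinct $s,s'\in B$ and points of their arcs in $I$. The bisector of $ss'$ meets the segment joining these two points, say at $w$. Then $s-s'$ is perpendicular to $w-(s+s')/2$, which equals $v(x)+O(\delta)$ for all $x\in I$. The same holds for $I'$, so $v(y)=\pm v(x)+O(\delta)$ for $y\in I'$. The plus sign is excluded by Fact 5(4), since $s$ has distinct arcs in $I$ and $I'$.

For 3, let $p$ be such a point. It is not covered by $s_0$, so $1-\delta<|p-o_X|\le1+\delta$. By Fact 5(1), the ray from $o_X$ through $p$ meets $\beta_X$ at a point owned by a station of $B$. That point lies in $I$ or $I'$, and the assertion follows. □

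From now on we regard the curves $\beta_X$ as disjoint copies. On their union, $\varphi$ and $\tau$ are partially defined involutions. A *long walk* is a sequence $x_1,y_1,\dots,x_L,y_L$ with $y_i=\varphi(x_i)$ and $x_{i+1}=\tau(y_i)$. Let $C_i$ be the cluster, and $B_i\subseteq C_i$ the station set of the band, used in step $i$. Such a walk is nearly straight.

**Lemma 9** *For every long walk there are a point $z$ and a unit vector $u$ such that, with $m_i=z+(2i+1)u$, the following hold for all $i$.*

1. *$C_i$ lies within $\varepsilon$ of $z+2iu$, and both $v(y_i)$ and $-v(x_i)$ are within $\varepsilon$ of $u$.*
2. *Every line through two stations of $B_i$ is within angle $\varepsilon$ of $u^\perp$.*
3. *Every point covered by $B_i$ but not by $S\setminus B_i$ is within $\varepsilon$ of $m_{i-1}$ or $m_i$.*

**Proof.** Let $u$ be the direction of $v(y_1)$. Both maps reverse $v$ up to $O(\delta)$, so $v(y_i)$ and $-v(x_i)$ equal $u+O(L\delta)$. Since $y_i$ and $x_{i+1}$ lie in one cell,
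$$o_{C_{i+1}}-o_{C_i}=v(y_i)-v(x_{i+1})+O(\delta)=2u+O(L\delta).$$
Put $z=o_{C_1}-2u$. By Lemma 8, all assertions hold with error $O(L^2\delta)$, which is at most $\varepsilon$. □

### 3.4 Building the Decomposition

**Lemma 10** *If there is no long walk, then $S$ has a $q$-decomposition with $q$ bounded.*

**Proof.** We group the settlements into sets that can each be swept once, and then arrange these sets in a tree.

*Stacks.* Join each point $x$ to $\varphi(x)$ and $\tau(x)$, where defined. As there is no long walk, every component of this graph is a path with at most $2L$ points and of Euclidean diameter $O(L)$.

Let $Z$ be the union of the components containing an endpoint of a window, rail or side. Each curve has a bounded number of such endpoints, and a bounded number of clusters lie within distance $O(L)$ of it. Hence each curve contains a bounded number of points of $Z$. Mark their owners too.

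The set $Z$ cuts the curves into open *strands*. On each strand, each of $\varphi,\tau$ is either undefined or a homeomorphism onto another strand. The strands thus form paths of at most $2L$ strands, which we call *stacks*. (A cycle would give a long walk.) Parametrize one strand of each stack by a *time* in $(0,1)$, and carry the times to the other strands by $\varphi$ and $\tau$.

Each arc of an unmarked station lies in one strand. If there are two arcs, their midpoints have the same time in the same stack, by Lemma 8(1). Consequently:

$(*)$ *An unmarked station owns points of at most one stack, and their times form an interval.*

*Sweeping a stack.* Translate $P$ by a tiny generic vector. This changes neither coverage by $S$ nor $\mathcal F_q$. It ensures that every settlement lies in a piece and that the anchors defined next exist and avoid $Z$.

For a settlement in a single piece assigned to $X$, the *anchor* is its radial projection from $o_X$ onto $\beta_X$. In each double piece, fix one rail and obtain anchors by projecting onto it along the axis. Settlements in void pieces have no anchor. Let $P_K$ be the set of settlements anchored in stack $K$.

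For any interval of times, the settlements of $P_K$ anchored in that interval are described by a bounded number of half-planes. Indeed, each strand contributes the single pieces of its cluster intersected with a wedge, and at most one double piece intersected with a strip.

For each anchor time $\theta$ in $K$, make a leaf. It carries the settlements of $P_K$ with time $\theta$, and the at most $4L$ owners of the points of $K$ with time $\theta$. Condition 1 of Definition 3 follows from Fact 5(1) and Lemma 7.

Form a tree for $P_K$ by splitting off these leaves in order of time. By $(*)$, the boundary set $\partial a$ of a node contains only marked stations from the clusters of $K$ and stations of the node's earliest leaf. Thus conditions 2 and 3 hold within this tree.

*Combining stacks.* Give each stack a *home* at a station of one of its clusters. For a bounded $\rho\ge1$, the stack's clusters and settlements lie within $\rho$ of its home. Each unit disk contains a bounded number of homes. Moreover, each track is the graph of a Lipschitz function, with constant $\tan(\alpha/2)$, in suitable coordinates. Together with the hubs, this gives at most $\kappa r$ homes in any square of side $r\ge1$, with $\kappa$ bounded.

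Start with a square containing all settlements and homes, with a margin greater than $2\rho$. Recursively split every rectangle whose longer side has length $r>\rho$, by a segment perpendicular to that side and in its middle third. Aspect ratios remain at most $3$, and the process terminates. We take the rectangles half-open.

At most $5\kappa r$ homes lie within $2\rho$ of the rectangle being split. Each is within $2\rho$ of a uniformly random splitting segment with probability at most $12\rho/r$. So we can choose the segment to have at most $60\kappa\rho$ homes within $2\rho$. Every side of every rectangle lies in a splitting segment or in the outer boundary. Hence at most $240\kappa\rho$ homes are within $2\rho$ of the boundary of any rectangle $\Omega$. Call their stacks *close* to $\Omega$.

The node for $\Omega$ receives the unanchored settlements in $\Omega$ and all sets $P_K$ with home in $\Omega$. This set is obtained from $P\cap\Omega$ by adding or removing the sets $P_K$ of close stacks, so condition 2 holds. A station shared by a stack with home inside $\Omega$ and one with home outside is marked, by $(*)$, and both stacks are close. So condition 3 holds.

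Finally, an unsplit rectangle contains a bounded number of homes. Split off their stacks one at a time and attach the trees built above. Conditions 2 and 3 are preserved with a larger bounded $q$. The unanchored settlements form a last leaf with no stations. □

## 4 Winding Tracks

It remains to exclude long walks. This is where the three angles arise.

**Lemma 11** *In each case of Theorem 1 there is no long walk.*

**Proof.** Suppose there is one, and apply Lemma 9. Its clusters are more than $1$ apart, so each hub meets at most one of them. By the choice of $L$, some $2t+1$ consecutive clusters meet no hub. Renumber them $C_1,\dots,C_{2t+1}$, shifting $z$ accordingly.

Each $B_i$ has more than $t$ stations, so two of them lie on one track. There are $t+1$ odd indices. Hence some track $\Gamma$ contains two stations of $B_i$ and two of $B_j$, with $j\ge i+2$. Choose $a\in B_i\cap\Gamma$ and $b\in B_j\cap\Gamma$. The chord $ab$ is within angle $2\varepsilon$ of $u$, while $\Gamma$ also has a chord within angle $\varepsilon$ of $u^\perp$.

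**Case (d).** These two chords force a spread of at least $\pi/2-3\varepsilon>\alpha$, a contradiction.

**Case (c).** Both coordinates are nondecreasing along the track. The two chords therefore force $u$ to be within $3\varepsilon$ of a coordinate direction. Exchanging the coordinates or applying a half-turn, we may assume this direction is $(1,0)$. Then $C_2$ is to the right of $C_1$, so every station of $C_2$ is at least as high as every station of $C_1$. By Lemma 7, the piece containing $y_1$ and $x_2$ has a horizontal axis. These two points thus have the same height.

The band side containing $y_1$ is part of the envelope of the right semicircles of $C_1$. Its upper end $w$ is a vertex, where the arc of a station $s$ is followed by that of a higher station $s'$. By monotonicity of the track, $s'-s=(\xi,\zeta)$ with $\xi\ge0$ and $\zeta>0$. Hence
$$w=\tfrac12(s+s')+\lambda(\zeta,-\xi)\qquad\text{for some }\lambda>0.$$
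So $w$, and with it $y_1$, is lower than $s'\in C_1$. Symmetrically, $x_2$ is higher than some station of $C_2$. Thus $x_2$ is higher than $y_1$, a contradiction.

In the other two cases stations may be placed freely. Call $m_l$ *reachable* if some point of the network is within $1-\varepsilon$ of it. If $m_l$ and $m_{l+1}$ are both reachable, Lemma 9(3) lets us replace $B_{l+1}$ by two stations without losing a settlement. As $|B_{l+1}|\ge L>2$, this contradicts the choice of $S$. We therefore look for two consecutive reachable points.

**Case (a).** Let $l\in\{1,2\}$. Take $p\in C_l$ and $p'\in C_{l+1}$, and direct the track from $p$ to $p'$. One bounding direction $e$ of its sector of headings forms an angle at most $\alpha/2$ with $p'-p$.

The coordinate perpendicular to $e$ is monotone along the track. So, between $p$ and $p'$, the track stays in the strip bounded by the lines parallel to $e$ through these two points. This strip has half-width at most $(1+\varepsilon)\sin(\alpha/2)$. The track crosses the line perpendicular to $e$ through the midpoint of $pp'$, and this midpoint is within $\varepsilon$ of $m_l$. The crossing point is thus at distance at most
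$$(1+\varepsilon)\sin(\alpha/2)+\varepsilon\le1-\varepsilon$$
from $m_l$. Both $m_1$ and $m_2$ are reachable.

**Case (b).** We may assume $\alpha\ge\pi/2$. Put $\gamma=\alpha-\pi/2+\varepsilon$ and $\sigma=\sin\gamma$. Since $\alpha<\alpha^*$ and $\varepsilon$ is small,
$$3\sigma+\varepsilon\le1-\varepsilon.\tag{3}$$

Take coordinates with $u=(1,0)$, and direct $\Gamma$ from $a$ to $b$. After a reflection if necessary, its sector of headings contains a direction within $\varepsilon$ of angle $\pi/2$. It also contains one within $2\varepsilon$ of angle $0$. All headings therefore have angles in $[-\gamma,\alpha+2\varepsilon]\subseteq[-\gamma,\pi-\gamma]$. Put
$$e=(\cos\gamma,-\sin\gamma),\qquad\nu=(\sin\gamma,\cos\gamma).$$
Then $\langle\cdot,\nu\rangle$ is nondecreasing along $\Gamma$.

For $i\le l\le j-1$, let $w_l$ be the first point of $\Gamma$ after $a$ with $\langle w_l-m_l,e\rangle=0$. The inner product with $e$ increases strictly along the sequence $a,m_i,\dots,m_{j-1},b$. So the points $w_l$ exist and occur in order between $a$ and $b$.

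Let $\lambda_l=\langle w_l-m_l,\nu\rangle$, so that $|w_l-m_l|=|\lambda_l|$. Monotonicity gives
$$\lambda_i\ge-\sigma-\varepsilon,\qquad \lambda_{l+1}\ge\lambda_l-2\sigma,\qquad \lambda_{j-1}\le\sigma+\varepsilon.$$
In particular $\lambda_{j-2}\le3\sigma+\varepsilon$. Let $l\ge i$ be the least index such that $\lambda_l,\dots,\lambda_{j-1}$ are all at most $3\sigma+\varepsilon$. Then $l\le j-2$.

We have $\lambda_l\ge-\sigma-\varepsilon$. For $l=i$ this is stated above, and otherwise it follows from $\lambda_{l-1}>3\sigma+\varepsilon$. Hence $\lambda_{l+1}\ge-3\sigma-\varepsilon$. By (3), both $m_l$ and $m_{l+1}$ are reachable. □

Lemmas 10 and 11 show that $S$ has a $q$-decomposition, where $q$ depends only on $t$ and $\alpha$. Lemma 4 now proves Theorem 1.

**Corollary 12** *Max Gain and Sited Max Gain are solvable in polynomial time on any fixed number of tracks whose total absolute turning angle is at most a fixed constant. This includes convex ring lines with arbitrarily many bends.*

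**Proof.** Cut each track at a constant number of bends into tracks of spread at most $\pi/4$, and apply Theorem 1(b) and (d). □

## 5 Wider Spreads: One or Two Tracks Are Hard

We prove Theorem 2 by a reduction from the following problem, which is NP-complete [1].

**Planar Monotone Rectilinear 3-SAT**

*Instance:* A formula whose clauses have at most three literals, either all positive or all negative, together with a crossing-free drawing on an integer grid of polynomial size. Variables are disjoint segments of the vertical axis. Clauses are vertical segments, positive ones to the right of the axis and negative ones to the left. Each clause is joined to its variables by horizontal *legs*.

*Question:* Is the formula satisfiable?

We may assume that all legs and segment endpoints have even ordinates in $[1,H]$. Let $h=c_0/H^2$ and $\eta=(H+1)h$, where $c_0>0$ is a sufficiently small rational constant depending on $\alpha$.

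For each integer point $(j,y)$ on a variable or a leg, create a *rung* with left end $(4j-1,yh)$ and right end $(4j+1,yh)$. Call the vertical lines with abscissas $4j\pm1$ *columns*. Set $R=1$, and let $k$ be the number of rungs.

Given a vertical interval between two rung ends in one column, we can place a settlement that is covered by exactly those rung ends lying in the interval. Let $b$ be the half-length of the interval plus $h/2$. Place the settlement at horizontal distance $1-b^2/2$ from the midpoint. Its unit disk meets no other column, and cuts from this column a chord of half-length between $b-b^3/4$ and $b$. Since $b\le Hh$, we have $b^3/4\le h/2$, as required.

We use the following settlements:

1. the midpoint of every rung;
2. the point $(4j+2,yh)$, whenever $(j,y)$ and $(j+1,y)$ lie on one leg;
3. for every two consecutive rungs of a variable, one settlement covered by their two left ends and one covered by their two right ends;
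4. for each positive clause, a settlement covered by the right ends of the rungs on its segment, and likewise with left ends for each negative clause.

Call a network *faithful* if all rung ends are permitted station positions, and no permitted position covers the midpoint of a rung except its two ends.

**Lemma 13** *In a faithful network, $k$ stations can cover all settlements if and only if the formula is satisfiable.*

**Proof.** Suppose $k$ stations cover everything. The settlements of type 1 force exactly one station per rung, at one of its ends. Type 3 forces the choices along a variable to alternate. Declare the variable true if its even rows use right ends.

Consider a positive clause. By type 4, one of its legs uses the right end of its last rung. The left end of that rung is empty, so type 2 forces the right end of the preceding rung. This continues back to the variable, which is therefore true. Negative clauses are symmetric.

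Conversely, take a satisfying assignment. For a true variable, use right ends on its even rows and on all its legs, and left ends on its odd rows. Do the opposite for a false variable. All four types of settlements are then covered. □

**Proof of Theorem 2.** It suffices to give a faithful network of polynomial size in each case. A point on a column covers the midpoint of a rung only if it is an end of that rung. So only the segments joining the columns need attention.

(a) Traverse consecutive columns alternately upward and downward between heights $-2$ and $2$, joining them by horizontal segments. These segments are more than $1$ away from all rung midpoints. The spread is $\pi$.

(b) Choose $\gamma<\pi/2$ with rational tangent such that $\sin\gamma>1/3$ and $\pi/2+\gamma\le\alpha$. The first track climbs column $4j+1$ to height $\eta$, descends to the right at angle $\gamma$ until it reaches column $4j+5$, and repeats. Each descent ends below height $0$, so the track contains all right ends of rungs. Its spread is $\pi/2+\gamma$.

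Consider the descent starting at $(4j+1,\eta)$. Apart from its starting point, it is at horizontal distance more than $1$ from all rung midpoints except those with abscissa $4j+4$. From these its distance is at least $3\sin\gamma-\eta$, which exceeds $1$ for small $c_0$.

The second track follows the same periodic pattern, rotated by a half-turn about $(0,\eta/2)$. It contains all left ends, and the same estimates apply.

(c) Take the rung ends as the only sites. The track climbs each column from height $0$ to height $\eta$ and then descends to height $0$ on the next column. Its spread is $\pi/2+\arctan(\eta/2)\le\alpha$. □

By Lemma 13, the same three cases are NP-hard for Min Station.

## 6 Open Problems

Three questions remain.

- For several tracks we have not settled the thresholds themselves. What is the complexity of Max Gain at spread exactly $\alpha^*$, and of Sited Max Gain at spread exactly $\pi/2$?
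- How must the exponent grow with $t$, and with the approach of $\alpha$ to its threshold? A practical algorithm for two gently winding tracks would already be useful.
- Our proofs use the common radius throughout. Are there similar thresholds in the multiple radii model of [10]?
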